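# Quadratic Variation: The Optimal Error of Every Additive Graph Statistic under Node-Private Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Some statistics of a growing network, such as its numbers of edges, triangles and connected components, can be published at each of $T$ time steps under node differential privacy with error polylogarithmic in $T$. Others, such as the size of a maximum matching, need polynomial error. Until now the two kinds have been told apart one statistic at a time.

We characterize the optimal error of every statistic, real- or vector-valued, that is additive over disjoint unions of graphs. The error is governed by one quantity $\Gamma$, the quadratic variation over time of one node's influence on the statistic. When the dimension and $1/\delta$ are polynomial in $T$, the optimal error on bounded-degree streams is $\Gamma/\varepsilon$ up to logarithmic factors. If the variation is attained within $\sqrt T$ steps, the error is $\Theta\big(\Gamma\log^{3/2}T\sqrt{\log(1/\delta)}/\varepsilon\big)$, with constants that do not depend on the statistic. For real-valued statistics we also cover all smaller $\delta$, including $\delta=0$.

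One consequence is a dichotomy. For $\delta=1/\mathrm{poly}(T)$, every integer-valued additive statistic of finite, nonzero sensitivity has optimal error either $\Theta(\log^2T)$ or $\Theta(\sqrt{T\log T})$. If privacy must also hold on streams that violate the degree bound, the first rate grows by at most a factor $\log T$ and the second is unchanged.

## 1 Introduction

A contact network or a social network changes daily, and those who study it want its statistics to stay current. In the *continual release* model [DNPR10, CSS11], an algorithm reads updates and publishes an estimate after each of $T$ steps, and the whole transcript must be differentially private (DP) [DMNS06]. When nodes are people, the appropriate guarantee is *node DP*, which hides one node together with all of its edges.

Jain, Smith and Wagaman [JSW24] gave the first accurate continual-release algorithms that are node-private on all graph streams. On streams of maximum degree $D$, they estimate five statistics with error $\mathrm{poly}(D,\log T)$: the numbers of edges, triangles, stars and connected components, and the degree histogram. They compare against recomputing the statistic at each step, which costs about $\sqrt T$. They also point out that small sensitivity at each step is not enough for their approach, which needs the whole sequence of increments to be stable in $\ell_1$.

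This leaves a basic question. *What kind of stability does a statistic need, and what is the best error it admits?* Stability of increments might be only the condition under which one algorithm happens to work, and rates between the two known ones might occur.

**Background: Additive Statistics.** A statistic $f$ is *additive* if $f(G\sqcup H)=f(G)+f(H)$ for disjoint graphs $G$ and $H$. All five statistics above are additive. So are counts of connected patterns, histograms of component sizes, sums of local clustering coefficients, traces of functions of the Laplacian, and the matching, independence and domination numbers. We answer the question for this entire class.

### 1.1 Our Results

We use the model of [JSW24]: any number of nodes and edges may arrive in a step, and the size of the graph is unrelated to $T$. An algorithm is *$D$-restricted* if it need only be private on streams of maximum degree $D$, and *truly private* if it is private on all streams. Our lower bounds hold even for restricted algorithms that see the whole stream in advance.

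**A Formula for the Optimal Error.** The *influence* of a node $v$ at time $t$ is $f(G_t)-f(G_t-v)$. For real-valued $f$, the *variation* $\Gamma$ is the largest possible $\ell_2$ norm of the increments of this sequence. For vector-valued $f$, increments are measured in the best ellipsoidal norm (Definition 2.4). When the dimension and $1/\delta$ are polynomial in $T$, the optimal error is

$$
\Theta\left(\Gamma\cdot\frac{\log^{3/2}T\,\sqrt{\log(1/\delta)}}{\varepsilon}\right),
$$

provided that streams of length $\sqrt T$ attain a constant fraction of $\Gamma$. Without this proviso, the formula is correct up to a factor $O(\log^2T)$ (Theorem 3.1 and Corollary 3.2). The upper bound is the tree mechanism with a suitable covariance. The main contribution is the lower bound, which shows that no additive statistic admits a better algorithm.

**Pure Privacy.** For real-valued statistics we give a formula that covers all smaller $\delta$ as well (Theorem 4.1). At $\delta=0$ it is $\log^2T/\varepsilon$ times the $\ell_1$ sensitivity of the increments. Thus the sufficient condition used in [SLMVC18, FHO21, JSW24] is also necessary for pure privacy.

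**A Dichotomy.** For integer-valued statistics, the two rates compared in [JSW24] are essentially the only ones (Theorem 6.1). If a node's influence can change only a bounded number of times, the statistic is as easy as counting. Otherwise, recomputation at every step is optimal up to a constant factor.

**Truly Private Algorithms.** The formula remains valid for truly private algorithms once $D$ exceeds a polylogarithmic threshold, if doubling $D$ changes $\Gamma$ by a constant factor (Corollary 5.2). Table 1 lists examples.

| Statistic | Lower bound in [JSW24] | Upper bound in [JSW24] | Optimal error |
|---|---|---|---|
| edges, components | $D\log T$ | $D\log^{5/2}T$ | $D\log^2T$ |
| triangles | $D^2\log T$ | $D^2\log^{5/2}T$ | $D^2\log^2T$ |
| $q$-stars, $q$ fixed | $D^q\log T$ | $D^q\log^{5/2}T$ | $D^q\log^2T$ |
| degree histogram | $D\log T$ | $\widetilde O(D^2\log^{5/2}T)$ | $D^{3/2}\log^2T$ |
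| matching, vertex cover and independence numbers | | | $\sqrt{T\log T}$ |

**Table 1.** Error of truly node-private algorithms, multiplied by $\varepsilon$ and up to constants. Here $T$ is large, $\delta=T^{-\Theta(1)}\le\varepsilon^2/100$, and $D\ge(\log T)/\varepsilon$. The histogram row assumes $D\le\sqrt T$. The first three rows can also be obtained by combining the reductions of [JSW24] with the counting bounds of [HL26].

**What Remains Open.** We do not treat non-additive statistics, and we do not characterize vector-valued statistics under pure DP. Our sharp lower bounds use large graphs. If only one insertion is allowed per step, we prove a coarser characterization of polylogarithmic error (Theorem 6.4). We make no attempt to optimize constants.

### 1.2 Techniques

**Delaying Copies.** Take two neighboring streams on which a node's influence fluctuates. We run many disjoint copies of this pair, each on its own schedule. By additivity, an algorithm for $f$ must then hide a vector that has the same jumps as the original influence, at times that we choose. We give each jump its own block of time and place it uniformly within the block.

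**Detecting a Delayed Copy.** We subdivide each block into a four-ary tree. As in the counting lower bounds of [BDL26, HL26], if the noise is bounded by $\alpha$, then its maxima on sibling intervals typically differ by only $O(\alpha/\log T)$. A jump between the siblings shifts this gap. Our test adds up this evidence over all levels, jumps and coordinates, with weights taken from the dual of the program that defines $\Gamma$.

Two difficulties arise for vectors. First, different jumps point in different directions, and an algorithm could tailor its noise to the jump it expects at a given time. A random offset of the blocks prevents this.

Second, gaps are small only on average, so they must be truncated coordinate by coordinate. The dual weights have mixed signs, and truncation could destroy the cancellations on which they rely. We truncate with the sine function and control each term of its Taylor series by a tensor power of the primal solution. This loses only a constant factor, in every dimension.

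### 1.3 Related Work

Releasing graph statistics through their increments is due to [SLMVC18] and [FHO21], and a version based on $\ell_2$ sensitivity appears in [FHU23]. Our upper bounds are routine variants of these and of the Gaussian tree mechanism [JRSS23]. The number of changes in an individual's contribution, called *flippancy*, was introduced for counting distinct elements in [JKRSS23]; see also [AJS26]. Variation extends that parameter to arbitrary statistics.

Disjoint copies of gadgets give lower bounds for particular insertion-only problems in [FHO21, JSW24], and for additive statistics of fully dynamic graphs in [RS25]. Polynomial lower bounds for matching and other insertion-only problems are proved in [AHSS26].

The closest technical predecessors concern a single counter. Bairaktari, Dahl and Larsen [BDL26] prove lower bounds of $\Omega(\log^{3/2}T)$ for approximate DP and $\Omega(\log^2T)$ for pure DP. Harrison and Leeman [HL26] prove $\Omega(\log^2T)$ for pure DP and for polynomially small $\delta$. Counting is the case of one jump in one dimension. The telescoping of maxima along a tree comes from these works, and an exponential score on a four-ary tree, like the one in Section 4, appears in [HL26].

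For linear queries, the factorization norm $\gamma_2$ determines the $\ell_\infty$ error up to logarithmic factors [NTZ13, MNT20, ENU20]. We use its duality theory and the reduction to data-independent noise of [BDKT12]. Our test is a fingerprinting argument [BUV14], with the dependence on $\delta$ obtained through group privacy as in [SU16]. Expanding a sine in tensor powers is Krivine's device [Kri79]. Section 5 combines the online test of [JSW24] with the noisy degree cutoffs of [ASSSU26], and we claim no new idea there.

### 1.4 Organization of This Manuscript

Section 2 defines variation. Section 3 proves the main theorem, and Section 4 treats small $\delta$. Section 5 removes the degree promise. Section 6 derives the dichotomy and the applications.

## 2 Preliminaries

**Definition 2.1 (Graph stream).** A *stream* of length $T$ is a sequence $S=(G_1,\dots,G_T)$ of finite graphs with $G_1\subseteq\dots\subseteq G_T$. We let $G_0$ be the empty graph. The stream is *$D$-bounded* if $G_T$ has maximum degree at most $D$. Two streams are *node neighbors* if one results from the other by deleting a node and its edges at all times. They are *edge neighbors* if the deleted object is one edge, or one node of degree at most one.

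We write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 2.2 (Privacy and error).** An online algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-node-DP* if its transcripts satisfy $\mathcal M(S)\approx_{\varepsilon,\delta}\mathcal M(S')$ for all node neighbors $S,S'$. It is *$D$-restricted* $(\varepsilon,\delta)$-node-DP if this holds for $D$-bounded neighbors. It has *error $\alpha$* for $f$ if, on each $D$-bounded stream, $\max_t\|\mathcal M(S)_t-f(G_t)\|_\infty\le\alpha$ with probability at least $0.99$.

Let $\mathsf{Err}_D(f,T)$ be the infimum of the errors of $D$-restricted algorithms, and let $\mathsf{Err}^*_D(f,T)\ge\mathsf{Err}_D(f,T)$ be the infimum for node-DP algorithms. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/100$.

**Properties of Differential Privacy.** We use composition, post-processing and the following facts [DR14]. Independent Laplace noise of scale $\|v\|_1/\varepsilon$ hides a shift $v$ with parameters $(\varepsilon,0)$. Gaussian noise of standard deviation $O(\|v\|_2\sqrt{\log(1/\delta)}/\varepsilon)$ hides it with parameters $(\varepsilon,\delta)$. If $S$ and $S'$ are joined by a chain of $r$ neighboring pairs on which $\mathcal M$ is private, then

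$$
\Pr[\mathcal M(S)\in E]\le e^{r\varepsilon}\big(\Pr[\mathcal M(S')\in E]+\delta/\varepsilon\big). \tag{1}
$$

**Definition 2.3 (Additive statistic, influence).** An *additive statistic* is an isomorphism-invariant map $f$ from graphs to $\mathbb R^d$ with $f(G\sqcup H)=f(G)+f(H)$. The *influence* of a node $v$ on a stream of length $k$ is the sequence $a(t)=f(G_t)-f(G_t-v)$. Its *jumps* are $\Delta_i=a(i)-a(i-1)$ for $i\in[k]$. Let $\mathcal I_D(f,k)$ be the set of jump sequences $\Delta=(\Delta_1,\dots,\Delta_k)$ that arise from $D$-bounded streams.

**Definition 2.4 (Variation).** The *variation* of $f$ is

$$
\Gamma_D(f,k)=\inf_\Sigma\ \sup_{\Delta\in\mathcal I_D(f,k)}\Big(\sum_{i=1}^k\Delta_i^\top\Sigma^{-1}\Delta_i\Big)^{1/2},
$$

where $\Sigma$ ranges over positive definite $d\times d$ matrices with diagonal entries at most $1$.

Cauchy–Schwarz gives $x_c^2\le\Sigma_{cc}\cdot x^\top\Sigma^{-1}x$. Together with the choice $\Sigma=I$, this shows that

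$$
\sup_\Delta\sum_i\|\Delta_i\|_\infty^2\ \le\ \Gamma_D(f,k)^2\ \le\ \sup_\Delta\sum_i\|\Delta_i\|_2^2 . \tag{2}
$$

For $d=1$ the two sides agree, and $\Gamma_D(f,1)$ is the usual node sensitivity on $D$-bounded graphs.

**Retiming.** Merging consecutive steps, dropping a suffix and inserting empty steps all preserve $D$-bounded streams. Hence jump sequences are closed under summing consecutive jumps, truncating and inserting zeros. In particular $\Gamma_D(f,k)$ is nondecreasing in $k$. Any $k-1$ consecutive jumps occur in a sequence of length $k$, obtained by merging all earlier steps. So for $k\ge2$,

$$
\Gamma_D(f,T)^2\le\lceil T/(k-1)\rceil\cdot\Gamma_D(f,k)^2. \tag{3}
$$

Sections 3 and 4 use only retiming and disjoint unions. They apply unchanged to edge privacy, with influences defined by edge neighbors, and to graphs with labeled nodes.

## 3 The Optimal Error of an Additive Statistic

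**Theorem 3.1 (Variation determines the error).** *Let $f$ be an additive statistic with values in $\mathbb R^d$. The following bounds hold with absolute constants.*

1. **(Upper bound.)** *If $\delta>0$ and $T\ge2$, then*
$$
\mathsf{Err}_D(f,T)=O\Big(\Gamma_D(f,T)\cdot\log T\sqrt{\log(dT)\log(1/\delta)}\,/\varepsilon\Big).
$$

2. **(Lower bound.)** *For all positive integers $k,L$ with $2k4^L\le T$,*
$$
\mathsf{Err}_D(f,T)=\Omega\Big(\Gamma_D(f,k)\cdot L^{3/2}\sqrt{\min\{L,\ln(\varepsilon/\delta)\}}\,/\varepsilon\Big).
$$
*This holds even for algorithms that see the whole stream in advance.*

**Corollary 3.2.** *Let $T\ge64$ and $\delta\le\varepsilon^2/100$, and suppose that $d$ and $1/\delta$ are at most $T^{O(1)}$. Put $\Psi=\log^{3/2}T\sqrt{\log(1/\delta)}/\varepsilon$. Then*

$$
\Omega\big(\Gamma_D(f,\lfloor\sqrt T\rfloor)\,\Psi+\Gamma_D(f,T)/\varepsilon\big)\ \le\ \mathsf{Err}_D(f,T)\ \le\ O\big(\Gamma_D(f,T)\,\Psi\big).
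$$

*The constants depend only on the exponent in $T^{O(1)}$.*

*Proof.* We have $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)$. Apply item 2 with $k=\lfloor\sqrt T\rfloor$ and $L=\lfloor\log_4(T/2k)\rfloor$. Apply it again with $k=\lfloor T/8\rfloor$ and $L=1$, and use (3). The upper bound is item 1. ∎

If the variation is zero, then $f$ vanishes on $D$-bounded graphs, so we assume that it is positive.

### 3.1 Proof of the Upper Bound

Let $\Gamma=\Gamma_D(f,T)<\infty$, and fix a matrix $\Sigma$ whose value in Definition 2.4 is at most $2\Gamma$. The dyadic intervals in $[T]$ form $h=O(\log T)$ levels. For each such interval $(t,t']$, compute at time $t'$ the vector $f(G_{t'})-f(G_t)$ plus independent noise $N(0,\varsigma^2\Sigma)$. To estimate $f(G_t)$, add the noisy vectors of at most $h$ intervals that partition $(0,t]$.

On neighboring streams, the differences between the exact vectors of one level form a jump sequence, by retiming. After multiplication by $\Sigma^{-1/2}$, the whole collection therefore has $\ell_2$ sensitivity at most $2\Gamma\sqrt h$. So $\varsigma=O(\Gamma\sqrt{h\log(1/\delta)}/\varepsilon)$ gives privacy.

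Each of the $dT$ errors is Gaussian with variance at most $h\varsigma^2$. A union bound gives item 1, with success probability $0.995$. ∎

### 3.2 Useful Lemmas for the Lower Bound

We regard an influence of length $T$ as a vector in $(\mathbb R^d)^T$. The first lemma, which follows [BDKT12], replaces an algorithm by a noise distribution.

**Lemma 3.3 (Noise that hides influences).** *Suppose a $D$-restricted $(\varepsilon,\delta)$-node-DP algorithm $\mathcal M$ has error $\alpha$ for $f$. Let $\mathcal A$ be a finite set of influences on $D$-bounded streams of length $T$, let $r\in\mathbb N$, and let $\zeta>0$. There is a random vector $Z$ with $\Pr[\|Z\|_\infty\le\alpha]\ge0.99$ such that, for all $a\in\mathcal A$ and all events $E$,*

$$
\Pr[Z+ra\in E]\le e^{r\varepsilon}\big(\Pr[Z\in E]+\delta/\varepsilon\big)+\zeta .
$$

*Proof.* Let $a$ be the influence of $v_a$ on $S_a$, and let $n\ge r/\zeta$ be an integer. For $x\in\{0,\dots,n\}^{\mathcal A}$, let $S(x)$ be the disjoint union of $n$ copies of each $S_a$, with $v_a$ deleted from all but the first $x_a$ copies. Let $F(x)$ be the sequence of values of $f$ on $S(x)$. By additivity, $F(x)=F(0)+\sum_ax_aa$.

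Draw $x$ uniformly and set $Z=\mathcal M(S(x))-F(x)$. The accuracy claim is immediate.

If $x_a\ge r$, let $x'$ be $x$ with $x_a$ decreased by $r$. Then $Z+ra=\mathcal M(S(x))-F(x')$. The streams $S(x)$ and $S(x')$ are joined by $r$ node deletions, so (1) lets us replace $\mathcal M(S(x))$ by $\mathcal M(S(x'))$. Now average over $x$. The map $x\mapsto x'$ is injective, and $\Pr[x_a<r]\le\zeta$. ∎

A *block* is an interval of $4^L$ time steps. We view it as a four-ary tree of depth $L$, in which each internal interval $J$ has children $J_1,J_2,J_3,J_4$ in time order. For $z\in(\mathbb R^d)^T$, define the *gap* $\gamma_J(z)\in\mathbb R^d$ by

$$
\gamma_J(z)_c=\max_{t\in J_4}z(t)_c-\max_{t\in J_2}z(t)_c .
$$

**Lemma 3.4 (Gaps are small on average; cf. [BDL26, HL26]).** *Let $\|z\|_\infty\le\alpha$. Consider a random root-to-leaf path in a block that moves from each $J$ to $J_2$ and to $J_4$ with probability $1/4$ each. For every coordinate $c$, the sum of $|\gamma_J(z)_c|$ over the internal intervals of the path has expectation at most $8\alpha$.*

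*Proof.* Let $M_J=\max_{t\in J}z(t)_c$. Along the path, $M_J$ never increases, and it falls by at most $2\alpha$ in total. Its expected fall at $J$ is at least $\frac14(M_J-M_{J_2})+\frac14(M_J-M_{J_4})\ge\frac14|\gamma_J(z)_c|$. ∎

The last lemma is the usual duality for factorization norms, applied to variation.

**Lemma 3.5 (Test vectors).** *Suppose $0.99<\Gamma_D(f,k)<1$. There are a finitely supported distribution $\pi$ on $\mathcal I_D(f,k)$, a diagonal matrix $W=\mathrm{diag}(w)\succeq0$ of trace $1$, and a matrix $U\succeq0$ such that the vectors $u_i=U\Delta_i$ satisfy*

$$
\mathbb E_{\Delta\sim\pi}\sum_iu_iu_i^\top\preceq W
\qquad\text{and}\qquad
\mathbb E_{\Delta\sim\pi}\sum_i\langle u_i,\Delta_i\rangle\ge0.99 .
$$

*Proof.* Write $\Gamma=\Gamma_D(f,k)$. Let $\mathcal K$ be the closed convex hull of the matrices $\sum_i\Delta_i\Delta_i^\top$. It is compact by (2). For $\Sigma\succ0$, $C\in\mathcal K$ and $W$ as in the statement, put

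$$
\Phi(\Sigma;C,W)=\mathrm{tr}(\Sigma^{-1}C)+\mathrm{tr}(\Sigma W).
$$

If $m$ is the largest diagonal entry of $\Sigma$, then $\max_{C,W}\Phi\ge\Gamma^2/m+m\ge2\Gamma$. The function $\Phi$ is continuous, convex in $\Sigma$ and linear in $(C,W)$. By Sion's minimax theorem, some pair $(C,W)$ has $\inf_\Sigma\Phi\ge2\Gamma$.

Let $B=(W^{1/2}CW^{1/2})^{1/2}$. Then $\inf_\Sigma\Phi\le2\,\mathrm{tr}B$. For invertible $C$ and $W$, this follows by taking $\Sigma=W^{-1/2}BW^{-1/2}$. In general, add a small multiple of the identity to both matrices, which only increases $\Phi$, and pass to the limit. Hence $\mathrm{tr}B\ge\Gamma>0.99$.

By continuity, we may replace $C$ by a finite convex combination $\mathbb E_\pi\sum_i\Delta_i\Delta_i^\top$ while keeping $\mathrm{tr}B\ge0.99$. Take $U=W^{1/2}B^+W^{1/2}$, where $B^+$ is the pseudoinverse. Then $UCU=W^{1/2}B^+B^2B^+W^{1/2}\preceq W$ and $\mathrm{tr}(UC)=\mathrm{tr}B$. ∎

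### 3.3 Proof of the Lower Bound

Assume first that $\Gamma_D(f,k)$ is finite, and rescale $f$ so that $0.99<\Gamma_D(f,k)<1$. Take $\pi,w,U$ from Lemma 3.5. Also take a matrix $\Sigma$ whose value in Definition 2.4 is at most $1$. Let $x_i=\Sigma^{-1/2}\Delta_i$, and let $y_c$ be column $c$ of $\Sigma^{1/2}$. Then

$$
\Delta_{i,c}=\langle x_i,y_c\rangle,\qquad\sum_i\|x_i\|_2^2\le1,\qquad\|y_c\|_2\le1. \tag{4}
$$

Set

$$
\lambda=\min\{L,\ln(\varepsilon/\delta)\},\quad
\nu=10^{-12}\lambda,\quad
r=\Big\lfloor\frac{\max\{1,\nu\}}\varepsilon\Big\rfloor,\quad
\rho=10^{-4}\sqrt{\lambda/L},\quad
\sigma=r/\rho .
$$

Note that $1\le\lambda\le L$ and $r\ge\nu/(2\varepsilon)$. Suppose that an algorithm has error $\alpha\le\kappa\sigma L$, where $\kappa=10^{-18}$. We derive a contradiction. This proves item 2, because $\sigma L=\Omega(L^{3/2}\sqrt\lambda/\varepsilon)$.

**A Random Delayed Influence.** Divide the first $2k4^L$ steps into $2k$ blocks. Draw $\Delta\sim\pi$. Independently, draw a uniform offset $o\in[k]$, and then independent uniform times $s_i$ in block $o+i$, for $i\in[k]$. Write $\omega=(\Delta,o,s_1,\dots,s_k)$. By retiming,

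$$
a_\omega(t)=\sum_{i:\,s_i\le t}\Delta_i
$$

is an influence of length $T$. Let $Z$ be given by Lemma 3.3 for this finite family, with $\zeta=0.001$. We take $Z$ independent of $\omega$.

For $0\le j<L$, let $J^{ij}$ be the interval of depth $j$ that contains $s_i$. Let $h_{ij}$ equal $+1$ if $s_i$ lies in the third child of $J^{ij}$, $-1$ if it lies in the first child, and $0$ otherwise. The only jump of $a_\omega$ in block $o+i$ is at time $s_i$. Therefore

$$
\gamma_{J^{ij}}(z+ra_\omega)=
\begin{cases}
\gamma_{J^{ij}}(z)+r\Delta_i&\text{if }h_{ij}=+1,\\
\gamma_{J^{ij}}(z)&\text{if }h_{ij}=-1.
\end{cases} \tag{5}
$$

**The Test.** Apply the sine coordinatewise, and define

$$
b_{ij}(z)=\big\langle u_i,\sin(\gamma_{J^{ij}}(z)/\sigma)\big\rangle,\qquad
X(z)=\sum_{i,j}h_{ij}b_{ij}(z),\qquad
Q(z)=\sum_{i,j}h_{ij}^2b_{ij}(z)^2 .
$$

The test accepts on the set

$$
E_\omega=\{z:\ X(z)\ge\rho L/40\ \text{ and }\ Q(z)\le L\}.
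$$

We show that it rarely accepts $Z$ and often accepts $Z+ra_\omega$. Both parts use the next claim. For a fixed family of vectors $\theta_J\in\mathbb R^d$, write

$$
\|\theta\|_j^2=\mathbb E_J\sum_cw_c\theta_{J,c}^2,
$$

where $J$ is uniform over the intervals of depth $j$ in all $2k$ blocks.

**Claim 3.6 (Moments).** *Fix $j$, a family $\theta$ that does not depend on $\omega$, and an integer $m\ge0$. Let $p_i=\sum_cu_{i,c}\,\theta_{J^{ij},c}\,\Delta_{i,c}^m$. If $m=0$, then $\mathbb E\sum_ip_i^2\le2\|\theta\|_j^2$. If $m\ge1$, then $\mathbb E(\sum_i|p_i|)^2\le2\|\theta\|_j^2$.*

*Proof.* Let $v_1,\dots,v_d$ be fixed vectors in a Euclidean space. Applying $\mathbb E\sum_iu_iu_i^\top\preceq W$ to each of their coordinates gives

$$
\mathbb E\sum_i\Big\|\sum_cu_{i,c}v_c\Big\|_2^2\le\sum_cw_c\|v_c\|_2^2 . \tag{6}
$$

Put $V_i(J)=\sum_cu_{i,c}\theta_{J,c}\,y_c^{\otimes m}$. For each $i$, the interval $J^{ij}$ is independent of $\Delta$ and is uniform on half of the intervals of depth $j$. By (6) and (4),

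$$
\mathbb E\sum_i\|V_i(J^{ij})\|_2^2\le2\,\mathbb E_J\,\mathbb E_\Delta\sum_i\|V_i(J)\|_2^2\le2\|\theta\|_j^2 .
$$

This proves the case $m=0$. For $m\ge1$, we have $p_i=\langle x_i^{\otimes m},V_i(J^{ij})\rangle$ and $\sum_i\|x_i\|_2^{2m}\le1$. Cauchy–Schwarz completes the proof. ∎

For a fixed $z$, write $\xi_J=\gamma_J(z)/\sigma$. We have $\sin^2x\le|x|$ and $(1-\cos x)^2\le2|x|$ for all real $x$. So if $\|z\|_\infty\le\alpha$, Lemma 3.4 for a uniform path gives

$$
\sum_j\|\sin\xi\|_j^2\le8\kappa L
\qquad\text{and}\qquad
\sum_j\|1-\cos\xi\|_j^2\le16\kappa L . \tag{7}
$$

**Claim 3.7 (The test rarely accepts noise).** $\Pr[Z\in E_\omega]\le\min\{e^{-3\nu},\,0.011\}$.

*Proof.* Fix $z$, and condition on $\Delta$ and $o$. Reveal the paths to $s_1,\dots,s_k$ one step at a time. The number $b_{ij}(z)$ is known before $h_{ij}$ is revealed, and $h_{ij}$ takes the values $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. For every real $b$,

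$$
\mathbb E\,e^{h_{ij}b-h_{ij}^2b^2/2}=\tfrac12+\tfrac12e^{-b^2/2}\cosh b\le1 .
$$

As in [dlP99], it follows that $\mathbb E\exp(tX(z)-t^2Q(z)/2)\le1$ for all $t$. Markov's inequality with $t=\rho/40$ gives

$$
\Pr_\omega[z\in E_\omega]\le e^{-\rho^2L/3200}\le e^{-3\nu}.
$$

This holds for every $z$, which proves the first bound.

Now let $\|z\|_\infty\le\alpha$. By orthogonality of martingale increments, Claim 3.6 with $m=0$, and (7),

$$
\mathbb E\,X(z)^2=\mathbb E\,Q(z)=\tfrac12\,\mathbb E\sum_{i,j}b_{ij}(z)^2\le8\kappa L\le(3\cdot10^{-5}\rho L)^2 . \tag{8}
$$

The last step uses $\rho^2L\ge10^{-8}$. Chebyshev's inequality gives $\Pr_\omega[z\in E_\omega]\le0.001$. Adding $\Pr[\|Z\|_\infty>\alpha]\le0.01$ proves the second bound. ∎

**Claim 3.8 (The test detects the shift).** $\Pr[Z+ra_\omega\in E_\omega]\ge0.128$.

*Proof.* Fix $z$ with $\|z\|_\infty\le\alpha$. It suffices to show that the test accepts $z+ra_\omega$ with probability at least $0.13$. Define

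$$
\beta_{ij}=\big\langle u_i,\ \sin(\xi_{J^{ij}}+\rho\Delta_i)-\sin(\xi_{J^{ij}})\big\rangle
\qquad\text{and}\qquad
R_i=\langle u_i,\Delta_i\rangle .
$$

We have $R_i\ge0$ because $U\succeq0$. By (5),

$$
X(z+ra_\omega)=X(z)+Y_0+Y_1,\qquad
Y_0=\sum_{i,j:\,h_{ij}=1}\rho R_i,\qquad
Y_1=\sum_{i,j:\,h_{ij}=1}(\beta_{ij}-\rho R_i).
$$

*(The main term.)* Let $R=\sum_iR_i$. Lemma 3.5 gives $\mathbb ER\ge0.99$. Since $R_i=\langle x_i,\sum_cu_{i,c}y_c\rangle$, inequalities (4) and (6) give $\mathbb ER^2\le1$.

Write $Y_0=\rho\sum_iR_iN_i$, where $N_i$ counts the indices $j$ with $h_{ij}=1$. Each $N_i$ has law $\mathrm{Bin}(L,1/4)$ and is independent of $\Delta$. Hence

$$
\mathbb EY_0\ge0.2475\,\rho L
\qquad\text{and}\qquad
\mathbb EY_0^2\le\rho^2\,\mathbb E\Big[R\sum_iR_iN_i^2\Big]\le\rho^2L^2/4 .
$$

The Paley–Zygmund inequality gives $\Pr[Y_0\ge\rho L/20]\ge0.1975^2/0.25>0.15$.

*(The remainder.)* Expanding the sine,

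$$
\beta_{ij}-\rho R_i=-\rho\sum_cu_{i,c}\,(1-\cos\xi_{J^{ij},c})\,\Delta_{i,c}
+\sum_{m\ge2}\frac{\rho^m}{m!}\sum_cu_{i,c}\,\sin^{(m)}(\xi_{J^{ij},c})\,\Delta_{i,c}^m .
$$

Every derivative of the sine is bounded by $1$. Apply Claim 3.6 to each term, and then use Cauchy–Schwarz and (7):

$$
\mathbb E|Y_1|\le\sqrt2\,\rho\sum_j\|1-\cos\xi\|_j+\sqrt2\,L(e^\rho-1-\rho)
\le\sqrt2\,\rho L\,(4\sqrt\kappa+\rho)\le2\cdot10^{-4}\rho L .
$$

With (8) and Markov's inequality, this gives $\Pr[\,|X(z)|+|Y_1|\ge\rho L/40\,]\le0.01$.

*(The quadratic term.)* The Taylor series of $\beta_{ij}$, Claim 3.6 and Minkowski's inequality give $\mathbb E(\sum_i|\beta_{ij}|)^2\le2(e^\rho-1)^2$. By (5) and (8),

$$
\mathbb E\,Q(z+ra_\omega)\le2\,\mathbb E\,Q(z)+2\,\mathbb E\sum_{i,j}\beta_{ij}^2\le16\kappa L+4(e^\rho-1)^2L\le L/100 .
$$

So $Q(z+ra_\omega)>L$ with probability at most $0.01$. The test therefore accepts with probability at least $0.15-0.01-0.01=0.13$. ∎

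**Completing the Proof.** Apply Lemma 3.3 to each pair $(a_\omega,E_\omega)$ and average over $\omega$. The two claims give

$$
0.128\le e^{\max\{1,\nu\}}\min\{e^{-3\nu},0.011\}+e^{\max\{1,\nu\}}\,\delta/\varepsilon+0.001 .
$$

The first term on the right is at most $0.09$, as one sees by separating the cases $\nu\le2$ and $\nu>2$. The second is at most $0.03$, because $\delta/\varepsilon\le\min\{0.01,e^{-\lambda}\}$. This is a contradiction.

Finally, suppose $\Gamma_D(f,k)=\infty$. The argument applies with $\mathcal I_D(f,k)$ replaced by any one of its elements. By (2), the resulting bounds are arbitrarily large, so no finite error is possible. ∎

## 4 Real-Valued Statistics for All Small $\delta$

For $d=1$ and $\tau\in(0,\infty]$, define

$$
V^\tau_D(f,k)=\sup\Big\{\sum_i\eta_i|\Delta_i|\ :\ \Delta\in\mathcal I_D(f,k),\ \eta\in[0,1]^k,\ \|\eta\|_2\le\tau\Big\}.
$$

For $\tau\le1$ this equals $\tau\,\Gamma_D(f,k)$. For $\tau=\infty$ it is the $\ell_1$ sensitivity of the increments of $f$.

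**Theorem 4.1 (From approximate to pure privacy).** *Let $f$ be a real-valued additive statistic, let $T\ge64$, and let $0\le\delta\le\varepsilon^2/100$. Put $\tau=\sqrt{\log(1/\delta)/\log T}$, with $\tau=\infty$ if $\delta=0$. Then, with absolute constants,*

$$
\Omega\big(V_D^\tau(f,\lfloor\sqrt T\rfloor)\log^2T/\varepsilon\big)\ \le\ \mathsf{Err}_D(f,T)\ \le\ O\big(V_D^\tau(f,T)\log^2T/\varepsilon\big).
$$

*Proof of the upper bound.* Let $V=V_D^\tau(f,T)$, and use the tree of Section 3.1. By norm duality, the jump sequence at each level can be written as $\Delta'+\Delta''$ with $\|\Delta'\|_1\le V$ and $\|\Delta''\|_2\le V/\tau$.

Add two independent noises to each interval. Laplace noise of scale $2hV/\varepsilon$ hides the parts $\Delta'$ with parameters $(\varepsilon/2,0)$. Gaussian noise of standard deviation

$$
O\big((V/\tau)\sqrt{h\log(1/\delta)}/\varepsilon\big)=O(hV/\varepsilon)
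$$

hides the parts $\Delta''$ with parameters $(\varepsilon/2,\delta)$. It is omitted when $\delta=0$.

Each error is a sum of $O(\log T)$ independent, centered, subexponential variables of scale $O(hV/\varepsilon)$. By a Chernoff bound and a union bound, all errors are $O(V\log^2T/\varepsilon)$ with probability $0.995$. ∎

The lower bound follows from the next lemma, with $k=\lfloor\sqrt T\rfloor$ and $L=\lfloor\log_4(T/2k)\rfloor$, after scaling $\eta$ down by a constant.

**Lemma 4.2 (Weighted jumps).** *Let $d=1$, $2k4^L\le T$ and $\Delta\in\mathcal I_D(f,k)$. Let $\eta\in[0,1]^k$ satisfy $L\|\eta\|_2^2\le\ln(\varepsilon/\delta)$, and put $\Lambda=\sum_i\eta_i|\Delta_i|$. Then $\mathsf{Err}_D(f,T)=\Omega(L^2\Lambda/\varepsilon)$.*

*Proof.* If $\ln(\varepsilon/\delta)\le42$ or $L\Lambda\le80\|\Delta\|_\infty$, then $L^2\Lambda=O(L^{3/2}\Gamma_D(f,k))$, and Theorem 3.1 suffices. Assume that neither holds. Set

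$$
r=\lfloor1/\varepsilon\rfloor,\qquad\sigma=rL\Lambda/40,\qquad\rho_i=r|\Delta_i|/\sigma .
$$

Then $\rho_i\le1/2$ and $L\sum_i\eta_i\rho_i=40$. Suppose for contradiction that an algorithm has error $\alpha\le\sigma L/32$.

Let $\omega=(s_1,\dots,s_k)$ consist of independent times, with $s_i$ uniform in block $i$. Define $a_\omega$, $J^{ij}$ and $h_{ij}$ as in Section 3.3, and take $Z$ from Lemma 3.3 with a small $\zeta$. Let $\psi$ clip its argument to $[-1,1]$. Put

$$
\xi_{ij}=\mathrm{sgn}(\Delta_i)\,\gamma_{J^{ij}}(z)/\sigma,\qquad
\phi_{ij}=1+\eta_ih_{ij}\psi(\xi_{ij}),\qquad
P_\omega(z)=\prod_{i,j}\phi_{ij}.
$$

Each factor is nonnegative, and has conditional mean $1$ when the paths are revealed step by step. So for each $z$, $P_\omega(z)$ is the density of a probability measure $\mu_z$ with respect to the law of $\omega$. Under $\mu_z$, each path still moves to the second and fourth child with probability $1/4$ each.

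*(First moment.)* By (5), $P_\omega(z+ra_\omega)=\prod_{i,j}(\phi_{ij}+\chi_{ij})$, where

$$
\chi_{ij}=\eta_i\,\mathbf 1[h_{ij}=1]\,\big(\psi(\xi_{ij}+\rho_i)-\psi(\xi_{ij})\big)\ge0 .
$$

Expand the product and keep only the terms with at most one factor $\chi_{ij}$. The factors revealed after it average to $1$, so

$$
\mathbb E_\omega P_\omega(z+ra_\omega)\ge1+\sum_{i,j}\frac{\eta_i}4\,\mathbb E_{\mu_z}\big[\psi(\xi_{ij}+\rho_i)-\psi(\xi_{ij})\big].
$$

The bracket is nonnegative, and equals $\rho_i$ when $|\xi_{ij}|\le1/2$. Let $\|z\|_\infty\le\alpha$. By Lemma 3.4, for each $i$ the $\mu_z$-expected number of indices $j$ with $|\xi_{ij}|>1/2$ is at most $16\alpha/\sigma\le L/2$. The right side is then at least $1+40/8=6$. Hence $\mathbb E\,P_\omega(Z+ra_\omega)\ge5.94$.

*(Second moment.)* Averaging over the four children shows that $(\phi_{ij}+\chi_{ij})^2$ has conditional mean at most $1+\eta_i\rho_i/2+\eta_i^2/2$. Thus

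$$
\mathbb E\,P_\omega(Z+ra_\omega)^2\le K:=\exp(20+L\|\eta\|_2^2/2).
$$

*(Privacy.)* Let $\mathcal P_1$ and $\mathcal P_0$ be the laws of $(\omega,Z+ra_\omega)$ and $(\omega,Z)$. The positive part of $\mathcal P_1-e\mathcal P_0$ is dominated by $\mathcal P_1$. By Lemma 3.3, its mass is at most $e\delta/\varepsilon+\zeta$. Cauchy–Schwarz gives

$$
5.94\le e+\sqrt{(e\delta/\varepsilon+\zeta)K}.
$$

But $(e\delta/\varepsilon)K\le e^{21}\sqrt{\delta/\varepsilon}\le1$, and $K$ does not depend on $\zeta$. For small $\zeta$ this is a contradiction. ∎

## 5 From Restricted Privacy to Privacy on All Streams

In this section $\delta>0$ and $\ell=\lceil16\ln(6000T/\delta)/\varepsilon\rceil$. We say that an algorithm *simulates* $\mathcal M$ if, on each $D$-bounded stream, it runs $\mathcal M$ on that stream and releases the resulting transcript with probability at least $0.995$.

**Theorem 5.1 (Removing the degree promise).** *In each of the following cases, some $(\varepsilon,\delta)$-node-DP algorithm simulates $\mathcal M$.*

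1. **(Larger degree.)** *$\mathcal M$ is $\widehat D$-restricted $(\varepsilon/4,\delta/4)$-node-DP, for a suitable $\widehat D=D+O(\ell^2)$.*
2. **(Same degree.)** *$\mathcal M$ is $D$-restricted $(\varepsilon/(2m),0)$-node-DP, where $m=2(2D+1)\ell$.*

Item 1 and Corollary 3.2 give the following.

**Corollary 5.2.** *In the setting of Corollary 3.2, suppose that $\Gamma_{2D}(f,T)=O(\Gamma_D(f,\lfloor\sqrt T\rfloor))$ and that $D$ is at least a large constant times $\ell^2$. Then $\mathsf{Err}^*_D(f,T)=\Theta(\Gamma_D(f,T)\,\Psi)$.*

We use two results in the form given in [JSW24].

- **Sparse vector** (Theorems A.1 and A.2 there). Given $T$ queries of sensitivity $1$ and a threshold, an online $(\varepsilon_0,0)$-DP algorithm can raise an alarm with the following guarantees. With probability $1-\beta$, it stays silent as long as all queries have been at least $8\ln(T/\beta)/\varepsilon_0$ below the threshold. With probability $1-\beta'$, it rings no later than the first query that is at least $8\ln(1/\beta')/\varepsilon_0$ above the threshold.

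- **Online Propose-Test-Release** (Theorem 4.4 there, extending [DL09]). Suppose an online algorithm $\mathsf{Base}$ is $(\varepsilon/2,\delta/2)$-indistinguishable on neighbors in a set $\mathcal Z$ of streams. Suppose an $(\varepsilon/2,0)$-DP alarm rings, with probability $1-\delta/30$, by the first time the input is not a prefix of a stream in $\mathcal Z$. Then running $\mathsf{Base}$ until the alarm rings is $(\varepsilon,\delta)$-DP.

*Proof of Theorem 5.1.* Query the least number of nodes whose deletion makes $G_t$ $D$-bounded. This number has node sensitivity $1$. Run sparse vector with $\varepsilon_0=\varepsilon/2$ and threshold $16\ln(200T)/\varepsilon$. On $D$-bounded streams it stays silent with probability $0.995$. It is a valid alarm for the set $\mathcal Z$ of streams that become $D$-bounded after deleting fewer than $\ell$ nodes. It remains to construct $\mathsf{Base}$. Fix neighbors $S'$ and $S=S'-v$ in $\mathcal Z$.

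**Proof of item (1).** Let $\varepsilon_1=\varepsilon/(4\ell)$, $\delta_1=\delta/(32\ell)$, $g=\lceil8\ln(T/\delta_1)/\varepsilon_1\rceil$ and $\widehat D=D+\ell+2g$. Since $\delta\le\varepsilon$, we have $g=O(\ell^2)$.

Each node runs its own sparse vector instance on its degree in the input, with parameter $\varepsilon_1$ and threshold $D+\ell+g$. We postpone its alarm while its degree is at most $D+\ell$, and we force the alarm once its degree exceeds $\widehat D$. This changes the alarm time with probability at most $2\delta_1$.

Keep an edge arriving at time $t$ if neither endpoint has rung by time $t$. The kept stream is $\widehat D$-bounded, and $\mathsf{Base}$ runs $\mathcal M$ on it. A $D$-bounded input is kept in full.

At most $\ell$ nodes of $S'$ ever exceed degree $D+\ell$, and no other node rings on either stream. For each of these nodes other than $v$, the alarm times on $S$ and $S'$ are $(\varepsilon_1,8\delta_1)$-indistinguishable. So the alarm times of all nodes other than $v$ are jointly $(\varepsilon/4,\delta/4)$-indistinguishable. Given equal values of these times, the kept streams are node neighbors, whenever $v$ rings. Composition finishes the proof.

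**Proof of item (2).** Let $\mathsf{Base}$ run $\mathcal M$ on the greedy projection of [DLL16, JSW24]. This projection processes edges in order, and keeps an edge if both endpoints have fewer than $D$ kept edges.

Choose a set $A\ni v$ of at most $\ell$ nodes such that $S'-A$ is $D$-bounded. Let $N$ be the set of nodes joined to $A$ in either projection, so $|N|\le2D\ell$. A node outside $A\cup N$ keeps only edges of $S'-A$, where its degree is at most $D$. It therefore never blocks an edge of $S'-A$.

Hence the two projections agree after deleting $A\cup N$. They are joined by at most $m$ node deletions and insertions through $D$-bounded streams, and (1) finishes the proof. ∎

## 6 A Dichotomy and Optimal Algorithms

### 6.1 Integer-Valued Statistics

We say that $f$ has *bounded flips* at degree $D$ if the number of nonzero jumps in a sequence of $\mathcal I_D(f,k)$ is bounded independently of $k$.

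**Theorem 6.1 (Dichotomy).** *Fix $D$, $\varepsilon$, and an integer-valued additive statistic $f$ with $0<\Gamma_D(f,1)<\infty$. Let $\delta=T^{-\Theta(1)}$ or $\delta=0$, and let $T\to\infty$.*

1. **(Bounded flips.)** *We have $\mathsf{Err}_D(f,T)=\Theta(\log^2T)$. If $\delta>0$, then also $\mathsf{Err}^*_D(f,T)=O(\log^3T)$.*
2. **(Unbounded flips.)** *Both $\mathsf{Err}_D(f,T)$ and $\mathsf{Err}^*_D(f,T)$ are $\Theta(\sqrt{T\log T})$ if $\delta>0$, and $\Theta(T)$ if $\delta=0$.*

The excluded cases are degenerate. Sensitivity $0$ gives error $0$, and infinite sensitivity gives infinite error by Theorem 3.1.

*Proof.* Let $s=\Gamma_D(f,1)$. Every jump has absolute value at most $2s$.

**Proof of item (1).** The quantity $V_D^\infty(f,T)$ is bounded, so Theorem 4.1 gives a pure restricted algorithm with error $O(\log^2T)$. Theorem 5.1(2) makes it truly private at the cost of a factor $O(\log T)$. The lower bound is Theorem 3.1 with $k=1$.

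**Proof of item (2).** Let $k=\lfloor T/8\rfloor$. By retiming, some $\Delta\in\mathcal I_D(f,k)$ has no zero entry. By integrality, $|\Delta_i|\ge1$ for all $i$. Lemma 4.2 with $L=1$ and $\eta_i=\min\{1,\sqrt{\ln(\varepsilon/\delta)/k}\}$ gives both lower bounds.

For the upper bounds, use the standard extension

$$
\hat f(G)=\min\{f(G-A)+s|A|\ :\ G-A\text{ is }D\text{-bounded}\}.
$$

It equals $f$ on $D$-bounded graphs. It has node sensitivity at most $s$ on all graphs, as one sees by adding the differing node to an optimal $A$ or removing it from one.

For $\delta=0$, draw a noise vector $z\in\mathbb R^T$ in advance, with density proportional to $e^{-\varepsilon\|z\|_\infty/s}$, and release $\hat f(G_t)+z_t$. The error is $O(sT/\varepsilon)$ [SU16]. For $\delta=T^{-\Theta(1)}$, use the mechanism of Dagan and Kur [DK22]. It answers $T$ queries of sensitivity $s$ online, with $(\varepsilon,\delta)$-DP and maximum error $O(s\sqrt{T\log(1/\delta)}/\varepsilon)$. ∎

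**Examples.** A sum over nodes of any function of the radius-$R$ neighborhood has bounded flips. Indeed, the influence of $v$ depends only on the ball of radius $2R$ around $v$, and this ball can grow only a bounded number of times.

For unbounded flips, grow a path by one node per step, and let $v$ be its first node. The influence of $v$ on the matching number alternates between $0$ and $1$. The same holds for the vertex cover and independence numbers. All three have node sensitivity $1$, so the proof above gives the last row of Table 1 for every $D\ge2$.

### 6.2 Edges, Triangles, Stars, Components and Degree Histograms

**Corollary 6.2.** *Under the assumptions of Table 1, its last column gives $\varepsilon\cdot\mathsf{Err}^*_D(f,T)$ up to constant factors.*

*Proof.* It remains to treat the first four rows.

*(Lower bounds.)* Deleting the center of a $D$-star changes the numbers of edges, components and $q$-stars by $\Omega(D)$, $\Omega(D)$ and $\Omega(D^q)$. Deleting a node of a $(D+1)$-clique changes the number of triangles by $\Omega(D^2)$.

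For the histogram, let $v$ arrive with $D$ neighbors at step $1$. At each of the steps $2,\dots,D$, attach a new leaf to every neighbor of $v$. At step $i$ these neighbors have degree $i$ if $v$ is present and degree $i-1$ otherwise. Thus $\|\Delta_i\|_\infty\ge D$ for all $i\in[D]$, and (2) gives $\Gamma_D(f,D)\ge D^{3/2}$. Now apply Corollary 3.2 to each statistic.

*(Upper bounds.)* Theorem 4.1 of [JSW24] gives a node-DP simulation of any $D'$-restricted $(\varepsilon',\delta')$-edge-DP algorithm. In our range, its parameters are $D'=O(D)$, $\varepsilon'=\Theta(\varepsilon/D)$ and $\delta'=\Theta(\delta/D)$.

By Lemma 5.4 of that paper, the $\ell_1$ edge sensitivity of the increments is $O(1)$ for edges and components, $O(D)$ for triangles, and $O(D^{q-1})$ for $q$-stars. For these we use the edge version of our Theorem 4.1 with $\delta=0$.

The influence of an edge on the histogram changes only when the degree of an endpoint changes. So it has $O(D)$ nonzero jumps, each of norm $O(1)$, and the edge variation is $O(\sqrt D)$ by (2). The edge version of Theorem 3.1 gives error $O(\sqrt D\log^2T/\varepsilon')=O(D^{3/2}\log^2T/\varepsilon)$. ∎

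### 6.3 Linear Queries

The main theorem is informative even for graphs without edges. Let $A$ be a matrix with $d$ rows, label each node by a column of $A$, and let $f_A$ be the sum of the labels. An influence has at most one nonzero jump, and that jump is a column of $A$. Definition 2.4 then reduces to the ellipsoid definition of $\gamma_2(A)$ [MNT20].

**Corollary 6.3 (Every workload).** *In the setting of Corollary 3.2, the optimal error for the continual release of $f_A$ is $\Theta(\gamma_2(A)\,\Psi)$.*

For example, fix $p$, and let $A$ be the matrix of prefix-box queries on $[T]^{p-1}$. Then $\gamma_2(A)=\Theta(\log^{p-1}T)$ [MNT20]. Our lower bound allows the algorithm to see the whole stream, so time can serve as one more coordinate. Hence orthogonal range counting on $[T]^p$ in the *batch* model, for datasets of unbounded size and $\delta$ as in Corollary 3.2, has optimal maximum error

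$$
\Theta\big(\log^{p+1/2}T\,\sqrt{\log(1/\delta)}/\varepsilon\big).
$$

The case $p=1$ is the counting problem of [BDL26, HL26].

### 6.4 One Insertion per Step

Finally, we show that the characterization of polylogarithmic error does not depend on large batches. Let $\Gamma^\circ_D(f,m)$ be the variation over $D$-bounded streams with at most $m$ nodes and edges in total. Let $\mathsf{Err}^\circ_D(f,T)$ be the optimal restricted error when each step inserts at most one node or edge.

**Theorem 6.4 (Single insertions).** *Let $f$ be a real-valued additive statistic, let $\varepsilon$ be fixed, and let $\delta=T^{-\Theta(1)}$. Then*

$$
\Omega\big(\Gamma^\circ_D(f,\lfloor\sqrt T\rfloor)/\sqrt{\log T}\big)\ \le\ \mathsf{Err}_D^\circ(f,T)\ \le\ O\big(\Gamma_D^\circ(f,T)\log^2T\big).
$$

*In particular, the error is polylogarithmic in $T$ if and only if $\Gamma_D^\circ(f,m)$ is polylogarithmic in $m$.*

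*Proof.* The upper bound is proved as in Section 3.1. The lower bound is a Hadamard reconstruction attack [DY08].

Let $m=\lfloor\sqrt T\rfloor$. Take a stream with at most $m$ insertions and a node $v$ with jump sequence $\Delta\ne0$. At most $m$ jumps are nonzero. If their magnitudes are $b_1\ge b_2\ge\cdots$, then $\|\Delta\|_2^2\le(1+\ln m)\max_jjb_j^2$. So some power of two $n\le m$ satisfies $b_n\sqrt n=\Omega(\|\Delta\|_2/\sqrt{\log T})$.

Take $n$ disjoint copies of the stream, and let a uniform $x\in\{0,1\}^n$ determine which copies contain $v$. Let $H$ be a Hadamard matrix of order $n$, and assign its rows to the $n$ largest jumps. Advance all copies through the original steps in order, one insertion at a time, and leave a time slot empty when its insertion is absent. At the step assigned to row $i$, first advance the copies $j$ with $H_{ij}=1$, and then the others. This uses at most $nm\le T$ slots.

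Suppose an algorithm has error $\alpha$. With probability $0.99$, its outputs before, between and after these two groups determine every $(Hx)_i$ to within $4\alpha/b_n$. Inverting $H$ recovers $x$ with $\ell_2$ error at most $4\alpha/b_n$. Rounding then gets at most $64\alpha^2/b_n^2$ bits wrong.

If $\alpha\le b_n\sqrt n/30$, the expected fraction of wrong bits is below $0.1$. But privacy forces each bit to be wrong with probability at least $(1-\delta)/(1+e^\varepsilon)>0.26$. Hence $\alpha>b_n\sqrt n/30$. ∎
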